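# Bellman Equations for Multi-Objective Reinforcement Learning: From the Max-Min Rule to an Impossibility Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Many value-based methods for multi-objective reinforcement learning store vectors of action values and select actions by a fixed local rule, such as maximizing the smallest coordinate. We consider every such rule, deterministic or randomized, with or without an entropy bonus, that is continuous almost everywhere and favors an action that is far better in all objectives. For every discount factor above $2/\sqrt5\approx0.894$, we prove that either the rule's backup reduces to a scalar backup for one fixed weighted sum, or approximately solving its Bellman equation is PPAD-complete. For each rule of the second kind, we identify the discount factor at which hardness begins. For the max-min rule this threshold is zero at every temperature.

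## 1. Introduction and Motivation

Reinforcement learning owes much of its success to the Bellman equation, whose solution can be reached by repeating a local update. In many control problems, however, an action affects several objectives at once. A traffic light, for example, shortens the queue on one road by lengthening it on another. Multi-objective reinforcement learning (MORL) studies such problems (Roijers et al., 2013).

A multi-objective Markov decision process (MOMDP) has finitely many states and actions, a transition kernel $P$, a discount factor $\gamma\in(0,1)$, and rewards $r(s,a)\in\mathbb R^K$ with $K\ge2$. Each policy has a vector of expected returns, and the max-min criterion asks us to maximize its smallest coordinate.

Two designs are common among value-based methods. The first fixes a weight vector $w$ in the simplex $\Delta^K$, solves the scalar Bellman equation for the reward $w\cdot r$, and adjusts $w$ in an outer loop. Park et al. (2024) showed that the outer problem is convex and that, with entropy regularization, its solution determines the regularized max-min policy.

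The second design stores a vector $Q(s,a)\in\mathbb R^K$ and settles the trade-off inside each backup. It has been used with thresholded lexicographic orders (Gábor et al., 1998), Chebyshev scalarization (Van Moffaert et al., 2013), and welfare functions (Siddique et al., 2020; Fan et al., 2023). The Min-DQN baseline of Park et al. is also of this kind.

Park et al. point to the difficulty of giving the second design a sound Bellman equation. The failure of particular rules leaves open whether a better rule exists, perhaps a randomized or smoothed one. We show that the difficulty is inherent in the design.

The contributions of this paper are as follows:

1) We prove that for $\gamma>2/\sqrt5$, every local rule is either scalar or has a PPAD-complete Bellman equation. The rule need not maximize any utility function. Hardness holds with two actions, bounded rewards, constant accuracy and a known model.

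2) We attach a constant $\rho\ge\sqrt5/2$ to each non-scalar rule. Its equation is solvable in polynomial time when $\gamma\rho<1$ and is PPAD-complete when $\gamma\rho>1$.

3) We show that $\rho=\infty$ for the max-min rules. Optimizing one weight vector for the whole MOMDP is a convex problem, whereas optimizing one in each state is PPAD-complete at every discount factor and temperature.

## 2. Value Iteration with a Local Rule

Every state below has one or two actions. A method for larger action sets must also handle this case, so our hardness results apply to it. We write $\mathbf 1$ for the all-ones vector, and "a.e." refers to Lebesgue measure.

**Definition 2.1.** A *rule* consists of a map $p:\mathbb R^K\times\mathbb R^K\to[0,1]$ and a continuous function $\beta:[0,1]\to\mathbb R$ such that:

- **(R1)** $p$ is continuous at almost every point.
- **(R2)** Uniformly in $(x,y)$, we have $p(x,y)\to1$ as $\min_k(x_k-y_k)\to+\infty$, and $p(x,y)\to0$ as $\max_k(x_k-y_k)\to-\infty$.

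Here $p(x,y)$ is the probability of the first action when the two action values are $x$ and $y$. The function $\beta$ is an optional bonus, such as a multiple of the entropy. Put
$$m(q;x,y)=qx+(1-q)y+\beta(q)\mathbf 1,\qquad \sigma(x,y)=m(p(x,y);x,y).$$
The Bellman equation of the rule is
$$Q(s,a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)V(s'),\qquad V(s)=\sigma\big(Q(s,1),Q(s,2)\big),\tag{1}$$
with $V(s)=Q(s,1)$ in one-action states.

**Definition 2.2.** A rule is *scalar* if, for some $w\ne0$, the quantity $w\cdot\sigma(x,y)$ is a.e. a function of $(w\cdot x,\,w\cdot y)$.

For a scalar rule, (1) contains a closed single-objective equation for the reward $w\cdot r$. Greedy and soft value iteration with a fixed weight are examples.

A discontinuous rule may have no exact fixed point, so we allow near-ties to be broken at random. For a stationary policy $\pi$, let $\pi(s)$ be the probability of the first action. Let $(Q^\pi,V^\pi)$ solve (1) with $m(\pi(s);\cdot,\cdot)$ in place of $\sigma$.

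**Definition 2.3.** A policy $\pi$ is an *$\varepsilon$-solution* if, in every two-action state $s$,
$$\inf_{B_s}p-\varepsilon\le\pi(s)\le\sup_{B_s}p+\varepsilon,$$
where $B_s$ is the closed $\ell_\infty$-ball of radius $\varepsilon$ around $(Q^\pi(s,1),Q^\pi(s,2))$.

This is a weak requirement. If a table $Q$ has Bellman residual at most $(1-\gamma)\varepsilon$ in $\ell_\infty$, then the policy $\pi$ that the rule selects from $Q$ satisfies $\|Q-Q^\pi\|_\infty\le\varepsilon$. It is therefore an $\varepsilon$-solution.

For a fixed rule and fixed rationals $\gamma,R,\varepsilon$, we study the following problem:

> **Bellman**$(\gamma,R,\varepsilon)$: given a MOMDP with rational data and rewards in $[-R,R]^K$, find an $\varepsilon$-solution.

A solution always exists, and the problem lies in PPAD (Appendix D).

## 3. A Dichotomy for Local Rules

### 3.1 The Expansion Constant

A rule may ignore some directions, and we first remove them. Let $W$ be the subspace of vectors $v$ such that, for every real $t$,
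$$p(x+tv,y)=p(x,y)=p(x,y+tv)\quad\text{a.e.}$$
Let $E=\mathbb R^K/W$, and let $\|\cdot\|$ be the quotient of the $\ell_\infty$ norm. We use the same symbol for a vector and its class in $E$.

Call a rule *Paretian* if $\beta=0$ and it chooses an action with probability one whenever that action is strictly better in every objective.

**Lemma 3.1.**

(a) $W$ contains no strictly positive vector, and $\|\mathbf 1\|=1$.

(b) A non-scalar rule has $\dim E\ge2$.

(c) A Paretian rule is scalar if and only if it is a.e. greedy for $w\cdot Q$, for some $w\in\Delta^K$.

*Proof.* (a) Suppose $v\in W$ is strictly positive. Let $t\to\pm\infty$ through the integers in $p(x+tv,y)$. By (R2), both $p=1$ and $p=0$ a.e., a contradiction. Finally, $\|\mathbf 1-v\|_\infty<1$ would make $v$ strictly positive.

(b) By (a), $\dim E\ge1$. If $W=\ker w$, then $p$, and hence $w\cdot\sigma$, is a.e. a function of $(w\cdot x,w\cdot y)$.

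(c) A greedy rule is scalar. Conversely, if the rule is scalar and $\beta=0$, solving for $p$ gives $p=q(w\cdot x,w\cdot y)$ a.e. for some function $q$. Then $\ker w\subseteq W$, so by (a) we can rescale $w$ into $\Delta^K$. For $a>b$, we have $p=1$ on a neighborhood of $(a\mathbf 1,b\mathbf 1)$. By Fubini's theorem, $q(a,b)=1$ for a.e. $a>b$. Likewise $q(a,b)=0$ for a.e. $a<b$. ∎

Define the *expansion constant* $\rho$ as the infimum of all $L$ with the following property. For some norm $N$ on $E$, the backup $\sigma$ agrees a.e., modulo $W$, with a map $\bar\sigma:E\times E\to E$ satisfying
$$N\big(\bar\sigma(x,y)-\bar\sigma(x',y')\big)\le L\max\{N(x-x'),N(y-y')\}.\tag{2}$$
Set $\rho=\infty$ if no such $L$ exists.

For greedy or soft value iteration with a fixed $w\in\Delta^K$, we have $E=\mathbb R$. The map $\bar\sigma$ is the maximum or a log-sum-exp, so $\rho\le1$.

### 3.2 Main Results

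**Theorem 3.2.** Every non-scalar rule has $\rho\ge\sqrt5/2$.

*Proof.* Suppose (2) holds. By Lemma 3.1, we can choose a plane in $E$ that contains $\mathbf 1$. Give it the Euclidean structure in which the largest ellipse inside the unit ball of $N$ is the unit disc. Then $N(z)\le|z|$ on the plane, and $\langle n,z\rangle\le N(z)$ for every contact point $n$ of the disc with the boundary of the ball.

John's theorem (John, 1948) gives finitely many contact points $n_i$ and weights $c_i>0$ with $\sum_ic_in_in_i^T=I$. Since $\sum_ic_i=2$, every direction is within angle $\pi/4$ of some $\pm n_i$. Consecutive points $\pm n_i$ are therefore separated by angles $\theta\le\pi/2$.

The tangent lines at these points bound a centrally symmetric polygon with perimeter
$$\sum2\tan(\theta/2)\le\sum 4\theta/\pi=8.$$
Its boundary thus contains a path of length at most $4$ from $-c\mathbf 1$ to $c\mathbf 1$, for some $c>0$.

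We move a pair $(x,y)$ in the plane so that $x-y$ follows this path, enlarged by a factor $T$. On a segment with length $\lambda$, unit direction $d$ and outer unit normal $n$, set
$$x'=x+T\lambda(n+d/2),\qquad y'=y+T\lambda(n-d/2).$$
Both displacements have $N$-norm at most $T\lambda\sqrt5/2$, and $\langle n,x-y\rangle=\langle n,x'-y'\rangle=T$.

By continuity, at each vertex of the path we can write $\bar\sigma(x,y)=m(q;x,y)$, where $q$ is a limit of values of $p$ at points approaching a representative of $(x,y)$. By (R2), we can take $q=o(1)$ at the first vertex and $q=1-o(1)$ at the last, as $T\to\infty$.

Apply $\langle n,\cdot\rangle$ to the change in $\bar\sigma$ along one segment. Since $\beta$ is bounded, (2) gives
$$T\lambda+T(q'-q)-O(1)\le LT\lambda\sqrt5/2.$$
Divide by $T$, sum over the segments, and let $T\to\infty$. This gives $1\le4(L\sqrt5/2-1)$, that is, $L\ge\sqrt5/2$. ∎

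Theorem 3.2 excludes a contraction argument for the backup at the usual discount factors, whatever norm is placed on the value vectors. The next theorem extends the obstruction to all algorithms.

**Theorem 3.3.** Fix a rule and a rational $\gamma\in(0,1)$.

(a) If $\gamma\rho<1$, then **Bellman**$(\gamma,R,\varepsilon)$ is solvable in polynomial time for all $R,\varepsilon>0$.

(b) If the rule is non-scalar and $\gamma\rho>1$, then **Bellman**$(\gamma,R,\varepsilon)$ is PPAD-complete for some $R,\varepsilon>0$.

*Proof.* Hardness is proved in Sections 4 and 5. Part (a) and membership in PPAD are proved in Appendix D. ∎

Combining the two theorems with Lemma 3.1 gives the main result.

**Corollary 3.4.** Let $\gamma\in(2/\sqrt5,1)$ be rational. For every non-scalar rule, **Bellman**$(\gamma,R,\varepsilon)$ is PPAD-complete for some $R,\varepsilon>0$. In particular, a Paretian rule either is a.e. greedy for a fixed weighted sum or has a PPAD-complete Bellman equation.

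This range includes $\gamma=0.9$ and the value $\gamma=0.99$ used by Park et al. (2024).

## 4. Circuits from a Non-Scalar Rule

In Sections 4 and 5, the rule is non-scalar and $\gamma\rho>1$.

A random transition averages the values of many states, and the rewards in those states can be shifted independently. A MOMDP can therefore smooth its own backup. A *test density* is a smooth, compactly supported probability density. For a test density $\varphi$ on $\mathbb R^{2K}$, define
$$G_\varphi(x,y)=\int\sigma(x+\xi,\,y+\xi')\,\varphi(\xi,\xi')\,d\xi\,d\xi'.$$
This map is smooth, grows at most linearly, and induces a map $E\times E\to E$. By (R2),
$$\lim_{t\to+\infty}G_\varphi(t\mathbf 1,0)/t=\mathbf 1,\qquad\lim_{t\to-\infty}G_\varphi(t\mathbf 1,0)/t=0.\tag{3}$$
In particular, $G_\varphi(\cdot,0)$ is not affine on $E$.

A *gate* is a map $(x,y)\mapsto\gamma\big(G_\varphi(x,y)-G_\varphi(0,0)\big)$. A *circuit* is a map $E\to E$ built from its input and the constant $0$ by finitely many gates and convex combinations. Circuits are smooth, vanish at $0$, and are closed under composition.

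**Theorem 4.1.** For every linear map $M:E\to E$, there is a circuit $F_M$ with $F_M(x)=Mx+O(\|x\|^2)$ as $x\to0$.

*Proof sketch.* The derivatives of undiscounted circuits form a convex set. If this set had a boundary, its tangent hyperplanes would single out a weight vector for which the rule is scalar. The condition $\gamma\rho>1$ supplies enough amplification to overcome the discount. The full proof is in Appendix A.

Fix a linear functional $\ell$ on $E$ with $\ell(\mathbf 1)=1$ and $|\ell(x)|\le\|x\|$. It exists because $\|\mathbf 1\|=1$. The next theorem shows that circuits can read the sign of an arbitrarily weak signal.

**Theorem 4.2.** There are a rational $\delta\in(0,1]$ and a finite set of gates with the following property. For every $\kappa>0$, these gates yield circuits $\Theta^+$ and $\Theta^-$ such that, for $\|x\|\le\delta$:

(i) $\Theta^\pm(x)$ is within $0.01\delta$ of the segment $[-\delta,\delta]\mathbf 1$.

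(ii) If $|\ell(x)|\ge\max\{\kappa\delta,\|x\|/2\}$, then $\pm\operatorname{sign}(\ell(x))\,\ell(\Theta^\pm(x))\ge0.97\delta$.

*Proof.* Appendix B. ∎

## 5. The Reduction

### 5.1 Implementing Circuits in a MOMDP

A *port* is a pair $X=(c,\mu)$ consisting of a reward $c\in\mathbb R^K$ and a distribution $\mu$ over states. Under a policy $\pi$, its value is
$$\operatorname{val}(X)=c+\gamma\sum_s\mu(s)V^\pi(s).$$
An action with reward $c$ and transition law $\mu$ has exactly this action value. A convex combination of ports is a port. An absorbing one-action state with zero reward supplies a port of value $0$.

**Lemma 5.1.** Fix a circuit $F$ and numbers $B,\zeta>0$. There are $\varepsilon>0$ and a finite gadget with rational data that turns an input port $X$ into an output port $Y$, with the following properties.

(a) In every $\varepsilon$-solution of a MOMDP containing the gadget, if all port values have $\ell_\infty$ norm at most $B$, then $\|\operatorname{val}(Y)-F(\operatorname{val}(X))\|\le\zeta$.

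(b) If the reward of $X$ has $\ell_\infty$ norm at most $1$, then the rewards of all ports and actions in the gadget are bounded by a constant depending only on the set of gates used in $F$.

*Proof.* Appendix C. ∎

### 5.2 Proof of Hardness

We reduce from Pure-Circuit, which is PPAD-complete (Deligkas et al., 2022). Each of its variables is the output of exactly one constraint. We must assign values in $\{0,1,\bot\}$ that satisfy constraints of two kinds:

- **NOR** has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.
- **PURIFY** has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

*Constants.* Take $\delta$ and the gates from Theorem 4.2, and let $R\ge1$ be a rational reward bound from Lemma 5.1(b). Under every policy, all state and port values will have $\ell_\infty$ norm at most
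$$B=\frac{R+\max|\beta|}{1-\gamma}.$$
Choose a rational $0<\eta\le\min\{\gamma,\delta/(B+1)\}$, and take $\Theta^\pm$ for $\kappa=0.4\eta$. This choice is not circular, because $R$ does not depend on $\kappa$. Apply Lemma 5.1 to both circuits with $\zeta=0.01\delta$, and take the smaller $\varepsilon$.

*Construction.* Each variable $v$ receives a state $s_v$. Its only action is the output port of a private copy of one of the two gadgets. The input port of that gadget has value
$$x=\eta\,(\bar V+b\delta\mathbf 1),$$
where $\bar V$ is the average of $V^\pi(s_u)$ over the inputs $u$ of the constraint that outputs $v$. This port has reward $\eta b\delta\mathbf 1$. It moves to a uniformly chosen input state with probability $\eta/\gamma$, and to the absorbing state otherwise.

For NOR, use $\Theta^-$ with $b=1/2$. For the two outputs of PURIFY, use $\Theta^+$ with $b=1/2$ and $b=-1/2$. Each variable contributes a constant number of states.

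*Decoding.* Let $\pi$ be an $\varepsilon$-solution, and put $a_v=\ell(V^\pi(s_v))/\delta$. Every gadget input satisfies $\|x\|\le\delta$. By Theorem 4.2(i) and Lemma 5.1, each $V^\pi(s_v)/\delta$ is within $0.02$ of $[-1,1]\mathbf 1$. Hence
$$|a_v|\le1.02,\qquad\|V^\pi(s_v)/\delta-a_v\mathbf 1\|\le0.04.$$

Estimate $a_v$ to within $0.01$ by policy evaluation. Assign $1$ to $v$ if the estimate is at least $0.93$, assign $0$ if it is at most $-0.93$, and assign $\bot$ otherwise.

Let $\bar a$ be the average of $a_u$ over the inputs of a gadget. Then $\ell(x)=\eta\delta(\bar a+b)$ and $\|x-\ell(x)\mathbf 1\|\le0.04\eta\delta$. If $|\bar a+b|\ge0.4$, Theorem 4.2(ii) applies. The output then has $|a_v|\ge0.96$ with the prescribed sign, and it decodes to the corresponding bit.

For NOR, two inputs equal to $0$ give $\bar a+b\le-0.4$, so the output is $1$. An input equal to $1$ gives $\bar a+b\ge(0.9-1.02)/2+0.5>0.4$, so the output is $0$.

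For PURIFY, one of the numbers $\bar a\pm1/2$ has absolute value at least $1/2$, so one output is a bit. If the input is a bit, both numbers have the sign of $\bar a$ and absolute value at least $0.4$, so both outputs equal the input.

All constraints hold, which proves the hardness in Theorem 3.3(b). ∎

## 6. The Max-Min Rules

Fix a temperature $\alpha\ge0$, and let $\mathcal H$ be the binary entropy. There are two natural ways to put the minimum inside the backup.

- The *Boltzmann max-min rule* has $\beta=0$ and chooses an action with probability proportional to $\exp(\min_kQ_k/\alpha)$. At $\alpha=0$ it is greedy.
- The *soft max-min rule* has $\beta=\alpha\mathcal H$ and chooses the probability $q$ that maximizes $\min_k(qx+(1-q)y)_k+\alpha\mathcal H(q)$.

Both satisfy (R1) and (R2). For $\alpha>0$, the minimax theorem shows that the second rule attains
$$\min_{w\in\Delta^K}\alpha\log\big(e^{w\cdot x/\alpha}+e^{w\cdot y/\alpha}\big).$$
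It therefore performs the weight optimization **P2′** of Park et al. (2024) separately in each state.

**Theorem 6.1.** Both max-min rules are non-scalar and have $\rho=\infty$, for all $K\ge2$ and $\alpha\ge0$. Every non-scalar rule with $p\in\{0,1\}$ and $\beta=0$ also has $\rho=\infty$. Thus Theorem 3.3(b) applies to these rules at every rational $\gamma\in(0,1)$.

*Proof.* Suppose coordinate $k$ is the strict minimum in both $x$ and $y$. Then both max-min rules choose $p=1/(1+e^{-(x_k-y_k)/\alpha})$, interpreted as a step function when $\alpha=0$.

Fix $v$ with $v_k=1$. Take $x_k=-1/2$ and $y_k=0$, and let all other coordinates be large. Replacing $x$ by $x+v$ raises $p$ from some $p_-<1/2$ to $p_+=1-p_-$. The rule is continuous at both pairs, and
$$\sigma(x+v,y)-\sigma(x,y)=p_+v+(p_+-p_-)(x-y).\tag{4}$$
Since $k$ and $v$ were arbitrary and $p$ changed, we have $W=0$. The right side of (4) is unbounded for fixed $v$, so $\rho=\infty$.

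Given $w\ne0$, choose $j\ne k$ with $w_j\ne0$, and choose $v\in\ker w$ with $v_k=1$. For suitable $x_j$, the inner product of (4) with $w$ is nonzero. Hence the rules are non-scalar.

Now consider a non-scalar rule with $p\in\{0,1\}$ and $\beta=0$. If $\rho<\infty$, continuity gives $\bar\sigma(x,y)\in\{x,y\}$ everywhere. The set $\{x\ne y\}$ is connected because $\dim E\ge2$. So $\bar\sigma$ always returns the same one of its two arguments, contradicting (R2). ∎

**Min-DQN.** The baseline of Park et al. selects the next action by maximizing $\min_k(r+\gamma Q(s',a'))_k$. Take a hard instance for the greedy rule with discount $\gamma^2$, and split each transition into two steps with discount $\gamma$. The first step pays the reward and enters a new one-action state. The second step pays zero and makes the original transition. Every state with a choice is now entered with zero reward, so Min-DQN selects by the greedy rule there. Its fixed-point problem is therefore PPAD-hard as well.

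**A rule with a positive threshold.** The restriction on $\gamma$ in Corollary 3.4 cannot be dropped. Let $K=2$ and $\beta=0$, and act greedily for a fresh uniformly random weight at each decision. With $z=x-y\ne0$, this gives
$$p=\frac{z_1^++z_2^+}{|z_1|+|z_2|}.$$
The rule is non-scalar by Lemma 3.1(c). The map $z\mapsto pz$ is continuous, and on $z_1>0>z_2$ its Jacobian is
$$J=\begin{pmatrix}1-(1-p)^2&p^2\\-(1-p)^2&p^2\end{pmatrix}.$$
The other mixed quadrant is symmetric, and $J$ is $0$ or $I$ on the remaining two. The Jacobian $(J,\;I-J)$ of $\sigma$ has absolute row sums at most $3$. Hence $\rho\le3$, and this rule is tractable for $\gamma<1/3$.

## 7. Related Works

Roijers et al. (2013) explain how nonlinear scalarization conflicts with the additivity behind the Bellman equation, and Vamplew et al. (2022) exhibit failures of particular value-based methods. Park et al. (2024) and Byeon et al. (2025) avoid these failures by optimizing a global weight. Set-valued Bellman equations offer another route (Feinstein et al., 2026). For scalar values, nonexpansive backups guarantee convergence (Littman and Szepesvári, 1996), while the Boltzmann backup can have several fixed points (Asadi and Littman, 2017).

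The closest hardness results concern stationary equilibria of general-sum stochastic games (Daskalakis et al., 2023; Jin et al., 2023). For the greedy max-min rule alone, they already indicate a route to hardness: potential-based reward shaping can make the moving player's coordinate the smallest in each state of a turn-based game. That argument relies on the form of the minimum. The present results cover all rules in Definition 2.1, including continuous randomized rules that describe no player's best response. They also give a threshold for each non-scalar rule and a universal bound on that threshold.

Three earlier ideas enter this work. The infimum over norms in the definition of $\rho$ follows the joint spectral radius of Rota and Strang (1960). Smoothing a nonlinearity and extracting polynomials from its Taylor expansion are techniques from neural network approximation (Leshno et al., 1993; Kidger and Lyons, 2020). Finally, Corollary 3.4 parallels the aggregation theorem of Harsanyi (1955), which derives weighted sums from a Pareto condition and the expected-utility axioms. Here computational tractability takes the place of those axioms.

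## 8. Conclusion

At the discount factors commonly used in practice, every non-scalar local rule has a PPAD-complete Bellman equation. For the max-min rules, this holds at every discount factor and temperature. Unless PPAD admits efficient algorithms, no choice of learning rates, target networks or optimizer can solve these equations efficiently in general. This gives a complexity-theoretic reason to optimize the weights outside the backup.

The results are worst-case, and $R$ and $\varepsilon$ depend on the rule and on $\gamma$. They concern stationary solutions, so they do not cover methods that add time or accumulated reward to the state. The boundary case $\gamma\rho=1$ remains open. So does the best constant in Corollary 3.4, which lies between $1/3$ and $2/\sqrt5$.

## References

Asadi, K. and Littman, M. L. An alternative softmax operator for reinforcement learning. *ICML*, 2017.

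Byeon, W., Park, G., Chae, J., Leshem, A., and Sung, Y. Multi-objective reinforcement learning with max-min criterion: A game-theoretic approach. *NeurIPS*, 2025.

Daskalakis, C., Golowich, N., and Zhang, K. The complexity of Markov equilibrium in stochastic games. *COLT*, 2023.

Deligkas, A., Fearnley, J., Hollender, A., and Melissourgos, T. Pure-Circuit: Strong inapproximability for PPAD. *FOCS*, 2022.

Etessami, K. and Yannakakis, M. On the complexity of Nash equilibria and other fixed points. *SIAM Journal on Computing*, 2010.

Fan, Z., Peng, N., Tian, M., and Fain, B. Welfare and fairness in multi-objective reinforcement learning. *AAMAS*, 2023.

Feinstein, Z., Kováčová, G., Neufeld, A., and Rudloff, B. Multi-objective Markov decision process: Set-valued Bellman's principle and fixed point perspective. arXiv:2611.12663, 2026.

Gábor, Z., Kalmár, Z., and Szepesvári, C. Multi-criteria reinforcement learning. *ICML*, 1998.

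Harsanyi, J. C. Cardinal welfare, individualistic ethics, and interpersonal comparisons of utility. *Journal of Political Economy*, 1955.

Jin, Y., Muthukumar, V., and Sidford, A. The complexity of infinite-horizon general-sum stochastic games. *ITCS*, 2023.

John, F. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, 1948.

Kidger, P. and Lyons, T. Universal approximation with deep narrow networks. *COLT*, 2020.

Lang, S. *Algebra*, revised third edition. Springer, 2002.

Leshno, M., Lin, V. Y., Pinkus, A., and Schocken, S. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 1993.

Littman, M. L. and Szepesvári, C. A generalized reinforcement-learning model: Convergence and applications. *ICML*, 1996.

Park, G., Byeon, W., Kim, S., Havakuk, E., Leshem, A., and Sung, Y. The max-min formulation of multi-objective reinforcement learning: From theory to a model-free algorithm. *ICML*, 2024.

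Rockafellar, R. T. *Convex Analysis*. Princeton University Press, 1970.

Roijers, D. M., Vamplew, P., Whiteson, S., and Dazeley, R. A survey of multi-objective sequential decision-making. *Journal of Artificial Intelligence Research*, 2013.

Rota, G.-C. and Strang, G. A note on the joint spectral radius. *Indagationes Mathematicae*, 1960.

Siddique, U., Weng, P., and Zimmer, M. Learning fair policies in multi-objective (deep) reinforcement learning with average and discounted rewards. *ICML*, 2020.

Vamplew, P., Foale, C., and Dazeley, R. The impact of environmental stochasticity on value-based multiobjective reinforcement learning. *Neural Computing and Applications*, 2022.

Van Moffaert, K., Drugan, M. M., and Nowé, A. Scalarized multi-objective reinforcement learning: Novel design techniques. *IEEE ADPRL*, 2013.

## A. Proof That Circuits Realize Every Linear Map

Let $\mathcal J\subseteq\operatorname{End}(E)^2$ be the set of pairs $(J,J')$ of partial derivatives of the maps $G_\varphi$ at the origin. Translating $\varphi$ shows that $\mathcal J$ also contains their derivatives at every other point.

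For $\gamma\in(0,1]$, let $\mathcal A_\gamma$ be the set of derivatives at $0$ of circuits with discount $\gamma$. It is the smallest convex set that contains $0$ and $I$ and is closed under
$$(M,M')\mapsto\gamma(JM+J'M'),\qquad(J,J')\in\mathcal J.\tag{5}$$
It is also closed under products. We must show that $\mathcal A_\gamma=\operatorname{End}(E)$.

### A.1 Irreducibility

**Lemma A.1.** The maps occurring in $\mathcal J$ have no common invariant subspace other than $0$ and $E$. Their products, together with $I$, span $\operatorname{End}(E)$.

*Proof.* Let $U\subsetneq\mathbb R^K$ be the preimage of a proper invariant subspace. Modulo $U$, each $G_\varphi$ is unchanged when either argument is shifted by $v\in U$. Since $\varphi$ is arbitrary, the same holds a.e. for $\sigma$.

If $U$ has codimension one, this says that the rule is scalar, contrary to assumption. Otherwise $U+\mathbb R\mathbf 1$ is a proper subspace, and
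$$\big(p(x+v,y)-p(x,y)\big)(x-y)\in U+\mathbb R\mathbf 1\quad\text{a.e.}$$
It follows that $p(x+v,y)=p(x,y)$ a.e. The same argument applies to shifts of $y$. Thus $U\subseteq W$, which proves the first claim.

By Schur's lemma and the density theorem (Lang, 2002, Chapter XVII), the commutant of an irreducible unital subalgebra of $\operatorname{End}(E)$ is a division algebra $D$, and the subalgebra equals $\operatorname{End}_D(E)$.

Suppose $D\ne\mathbb R$. Then $D$ contains a map with square $-I$, which makes $E$ a complex vector space. Every derivative of $G_\varphi(\cdot,0)$ is complex-linear, so this map is entire. It grows at most linearly, so it is affine by Liouville's theorem. This contradicts (3). Hence $D=\mathbb R$. ∎

### A.2 Derivatives That Sum to the Identity

**Lemma A.2.** There is a family of maps $J_\psi$ such that every pair $(J_\psi,I-J_\psi)$ lies in the closure of $\mathcal J$. Moreover, up to scaling, at most one nonzero functional $w\in E^*$ satisfies $w\circ J_\psi\in\mathbb Rw$ for all $\psi$.

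*Proof.* Fix a test density $\chi$ on $\mathbb R^K$, and put $\chi_n(b)=n^{-K}\chi(b/n)$. Along a subsequence, the bounded functions
$$z\mapsto\int p(b+z,b)\chi_n(b)\,db,\qquad z\mapsto\int\beta(p(b+z,b))\chi_n(b)\,db$$
have weak-* limits $\bar p$ and $\bar\beta$ in $L^\infty$. Put $g(z)=\bar p(z)z+\bar\beta(z)\mathbf 1$.

For a test density $\psi$ on $\mathbb R^K$, let $\varphi_n(\xi,\xi')=\psi(\xi-\xi')\chi_n(\xi')$. A change of variables gives
$$G_{\varphi_n}(x,y)=y+\text{const}+\iint\big(\sigma(b+z,b)-b\big)\,\psi(z-x+y)\,\chi_n(b-y)\,dz\,db.$$
Differentiate at the origin. The term containing a derivative of $\chi_n$ is $O(1/n)$, because $\sigma(b+z,b)-b$ is bounded for bounded $z$. The partial derivatives therefore converge to $(J_\psi,I-J_\psi)$, where
$$J_\psi v=-\int g(z)\,\partial_v\psi(z)\,dz\pmod W.$$

Suppose $w\ne0$ and $w\circ J_\psi\in\mathbb Rw$ for all $\psi$. Regard $w$ as a functional on $\mathbb R^K$. Test densities span the test functions, so the distributional derivative of $w\cdot g$ vanishes along $\ker w$. Thus $w\cdot g(z)$ is a.e. a function of $w\cdot z$. Dividing by $w\cdot z$ gives a function $h$ such that, for every $T\ge1$,
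$$\bar p(z)=h(w\cdot z)+O(1/T)\quad\text{for a.e. }z\text{ with }|w\cdot z|\ge T.$$

Suppose a second functional $w'$, independent of $w$, has the same property with a function $h'$. Then $h(a)=h'(a')+O(1/T)$ for a.e. pair $(a,a')$ with $|a|,|a'|\ge T$. By Fubini's theorem, $\bar p$ is a.e. within $O(1/T)$ of one constant on $\{|w\cdot z|\ge T\}$.

This set meets both $\{\min_kz_k\ge T\}$ and $\{\max_kz_k\le-T\}$ in positive measure. By (R2), $\bar p$ is a.e. $1-o(1)$ on the first and $o(1)$ on the second. For large $T$ this is a contradiction. ∎

### A.3 The Undiscounted Case

**Lemma A.3.** $\mathcal A_1=\operatorname{End}(E)$.

*Proof.* Let $\mathcal C$ be the closure of $\mathcal A_1$. It contains $0$, $I$ and all products of maps occurring in $\mathcal J$. By Lemma A.1, it has nonempty interior. It is also closed under (5), with $\gamma=1$, for all pairs in the closure of $\mathcal J$.

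Suppose $\mathcal C\ne\operatorname{End}(E)$. A closed convex set with nonempty interior is the intersection of its supporting half-spaces at boundary points where the supporting hyperplane is unique (Rockafellar, 1970, Theorem 18.8). Let $M_0$ be such a point, and let $\Lambda\ne0$ be a linear functional maximized over $\mathcal C$ at $M_0$.

For $M\in\mathcal C$, Lemma A.2 gives $J_\psi M+(I-J_\psi)M_0\in\mathcal C$. Therefore
$$\Lambda\big(J_\psi(M-M_0)\big)\le0.$$
By uniqueness of the supporting hyperplane, $M\mapsto\Lambda(J_\psi M)$ is a multiple of $\Lambda$. Write $\Lambda(M)=\sum_iw_i(Me_i)$ for a basis $(e_i)$ of $E$. Then $w_i\circ J_\psi\in\mathbb Rw_i$ for all $i$ and $\psi$.

By Lemma A.2, all these $w_i$, over all such points $M_0$, are multiples of one nonzero functional $w$. Each such $\Lambda$ thus has the form $\Lambda(M)=w(Me)$ for some $e\ne0$. Since $0\in\mathcal C$, the set $\mathcal C$ contains the whole subspace
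$$\mathcal Z=\{M:w\circ M=0\}.$$

Let $J$ be either member of any pair in $\mathcal J$. By (5), the subspace $J\mathcal Z$ also lies in $\mathcal C$. Any of the functionals $\Lambda$ is bounded above on this subspace and hence vanishes on it. So $w(JMe)=0$ for all $M\in\mathcal Z$.

As $M$ ranges over $\mathcal Z$, the vector $Me$ ranges over $\ker w$. Hence $\ker w$ is invariant under every such $J$. Since $\dim E\ge2$, this contradicts Lemma A.1.

Thus $\mathcal A_1$ is dense. A dense convex subset of a finite-dimensional space is the whole space. ∎

### A.4 Proof of Theorem 4.1

If $M\in\mathcal A_1$ comes from a circuit with at most $d$ nested gates, then $\gamma^dM\in\mathcal A_\gamma$. This follows by induction, using convex combinations with $0$ to scale the shallower branches. Applying it to the vertices of a simplex around $0$ shows that $\mathcal A_\gamma$ contains a neighborhood of $0$.

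Suppose $\mathcal A_\gamma$ is bounded. Then the closure $\mathcal B$ of $(\mathcal A_\gamma-\mathcal A_\gamma)\mathbf 1$ is the unit ball of a norm on $E$. By (5),
$$\gamma(J\mathcal B+J'\mathcal B)\subseteq\mathcal B\qquad\text{for all }(J,J')\in\mathcal J.$$
Thus every $G_\varphi$ satisfies (2) with $L=1/\gamma$. As the support of $\varphi$ shrinks to the origin, these maps converge to $\sigma$ at its continuity points. By their common Lipschitz bound, they converge everywhere on $E\times E$ to a map satisfying (2). This gives $\rho\le1/\gamma$, contrary to assumption.

So some matrix entry $(i,j)$ is unbounded on $\mathcal A_\gamma$. Let $e_{kl}$ denote the matrix units. For a small $c>0$, all $\pm c\,e_{kl}$ lie in $\mathcal A_\gamma$. For $M\in\mathcal A_\gamma$, so do the products
$$(\pm c\,e_{ki})\,M\,(c\,e_{jl})=\pm c^2M_{ij}\,e_{kl}.$$
Hence $\mathcal A_\gamma$ contains arbitrarily large positive and negative multiples of every matrix unit. By convexity, $\mathcal A_\gamma=\operatorname{End}(E)$. ∎

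## B. Proof That Circuits Amplify Signs

**Step 1. Squaring.** By (3), some gate with second input $0$ has an expansion
$$F(x)=Mx+q(x)+O(\|x\|^3)$$
with a nonzero quadratic map $q$. Consider the circuits
$$\tfrac12\big(F(x/2)+F_{-M/2}(x)\big),\qquad\tfrac12\big(F(x)/2+F_{-M/2}(x)\big).$$
Both have zero linear part, and their quadratic parts differ by $q/8$. One of them, say $H$, therefore has a nonzero quadratic part $q'$.

Choose $v$ with $q'(v)\ne0$. Let $M_1x=\ell(x)v$, and choose a linear map $M_2$ with $M_2q'(v)=\mathbf 1$. Then $\mathrm{Sq}=F_{M_2}\circ H\circ F_{M_1}$ satisfies
$$\mathrm{Sq}(x)=\ell(x)^2\mathbf 1+O(\|x\|^3).$$

**Step 2. Repeated doubling.** Suppose $\|F_{2I}(z)-2z\|\le C\|z\|^2$ for $\|z\|\le1$. Let $z_j$ be the $j$-th iterate of $F_{2I}$ from $z$. If $2^n\|z\|\le\min\{1/2,1/(2C)\}$, then induction on $j\le n$ gives $\|z_j\|\le2^{j+1}\|z\|$ and
$$\|z_j-2^jz\|\le\sum_{i<j}2^{j-1-i}\,C\,4^{i+1}\|z\|^2\le2C\big(2^j\|z\|\big)^2.\tag{6}$$

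**Step 3. Polynomials.** Let $\delta=2^{-n}$. Call a real polynomial $f$ with $f(0)=0$ *realizable* if, for all large $n$, some circuit $T_\delta$ satisfies
$$T_\delta(x)=\delta f\big(\ell(x)/\delta\big)\mathbf 1+O(\|x\|^2)\qquad\text{for }\|x\|\le2\delta,$$
with a constant independent of $\delta$. In that case $T_\delta(x)=O(\|x\|)$.

By Theorem 4.1, $f(t)=t$ is realizable. If $T_\delta$ and $T'_\delta$ realize $f$ and $\tilde f$, then $\frac12(F_{2aI}\circ T_\delta+F_{2bI}\circ T'_\delta)$ realizes $af+b\tilde f$.

To realize $f^2$, first compute
$$z=\mathrm{Sq}(T_\delta(x))=\delta^2f\big(\ell(x)/\delta\big)^2\mathbf 1+O(\|x\|^3).$$
Here $\|z\|/\delta=O(\|x\|)$. By (6), applying $F_{2I}$ to $z$ a total of $n$ times gives $\delta f(\ell(x)/\delta)^2\mathbf 1+O(\|x\|^2)$, as required.

Since $4t^3=(t+t^2)^2-(t-t^2)^2$, both $f(t)=(3t-t^3)/2$ and $-f$ are realizable.

**Step 4. Iteration.** Let $T^\pm$ realize $\pm f$. Fix a sufficiently small $\delta$, and from now on measure vectors in units of $\delta$. Then
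$$\|T^\pm(x)\mp f(\ell(x))\mathbf 1\|\le\|x\|/200\qquad\text{for }\|x\|\le2.$$
We have $|f|\le1$ on $[-2,2]$. Each output is therefore within $0.01$ of $[-1,1]\mathbf 1$, and all iterates from the unit ball have norm at most $1.01$.

Suppose $t=\ell(x)\ne0$ and $\|x\|\le\min\{2|t|,1.01\}$. The error above is at most $|t|/100$, while $f(t)/t\ge0.98$. The output $x'$ of $T^\pm$, with $t'=\ell(x')$, thus satisfies
$$\|x'\|\le2|t'|,\qquad\operatorname{sign}t'=\pm\operatorname{sign}t,\qquad|t'|\ge|t|\,(1.49-t^2/2).$$
The last bound is at least $1.01|t|$ when $|t|\le0.97$. It is at least $0.97$ when $0.97\le|t|\le1.01$.

Choose $j$ with $1.01^j\kappa\ge1$. Then $\Theta^\pm=(T^+)^j\circ T^\pm$ satisfies both claims of Theorem 4.2. Its gates are those of $T^\pm$, which do not depend on $\kappa$. ∎

## C. Proof of the Implementation Lemma

Consider one gate, with density $\varphi$ and input ports of values $x$ and $y$. Partition $\mathbb R^{2K}$ into grid cubes of rational side $\varepsilon\le1$. For each cube $i$ that meets the support of $\varphi$, let $(\xi_i,\xi_i')$ be a corner, and let $\varphi_i$ be its probability.

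Create a state $s_i$ whose two actions are the input ports, with their rewards increased by $\xi_i$ and $\xi_i'$. The output port has reward $-\gamma G_\varphi(0,0)$ and moves to $s_i$ with probability $\varphi_i$.

Let $\omega_\varepsilon(u)$ be the oscillation of $p$ on the open ball of radius $3\varepsilon$ around $u\in\mathbb R^{2K}$. In an $\varepsilon$-solution, for every $(\xi,\xi')$ in cube $i$,
$$|\pi(s_i)-p(x+\xi,y+\xi')|\le\varepsilon+\omega_\varepsilon(x+\xi,y+\xi').$$
All the pairs involved lie in a bounded box $\Omega$ that depends only on $B$ and $\varphi$. Let $\nu$ be a bounded, nondecreasing modulus of continuity of $m$ on $[0,1]\times\Omega$. Then
$$\Big\|\sum_i\varphi_iV^\pi(s_i)-G_\varphi(x,y)\Big\|_\infty\le\|\varphi\|_\infty\int_\Omega\nu\big(\varepsilon+\omega_\varepsilon(u)\big)\,du.$$
By (R1) and dominated convergence, the right side tends to $0$ with $\varepsilon$. It does not depend on $x$, $y$ or $\pi$.

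Convex combinations are implemented exactly by combining ports. Since all values are bounded, replacing the weights and output rewards by nearby rationals adds an arbitrarily small error. The circuit has finitely many operations, each Lipschitz on bounded sets, so the total error can be made at most $\zeta$. This proves (a).

Every port reward is a convex combination of $0$, the input reward, and approximations of the vectors $-\gamma G_\varphi(0,0)$. Every action reward adds a single shift $\xi_i$ or $\xi_i'$ to a port reward. These quantities are bounded in terms of the set of gates alone, which proves (b). ∎

## D. Proof of the Upper Bounds

The rule and $\gamma,R,\varepsilon$ are fixed, and all values lie in a fixed box. Both arguments below use only finitely many rational approximations of values of the rule, which can be built into the algorithm.

**Existence and membership in PPAD.** Replace $\beta$ by a rational piecewise-linear function within $(1-\gamma)\varepsilon/2$ of it. The resulting action values $\tilde Q^\pi$ are within $\varepsilon/2$ of $Q^\pi$. Tabulate $p$ to accuracy $\varepsilon/2$, with values in $[0,1]$, on a grid of mesh $\varepsilon/2$. Let $\tilde p$ be the multilinear interpolant.

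The map
$$\pi\mapsto\Big(\tilde p\big(\tilde Q^\pi(s,1),\tilde Q^\pi(s,2)\big)\Big)_s$$
sends the cube of policies to itself. It is computable in polynomial time, and its $\ell_\infty$ Lipschitz constant does not depend on the instance. Every point that it moves by at most $\varepsilon/2$ is an $\varepsilon$-solution. Such a point exists by Brouwer's theorem, and finding one for a map of this kind is in PPAD (Etessami and Yannakakis, 2010).

**Proof of Theorem 3.3(a).** Choose $N$ and $L$ in (2) with $\gamma L<1$. For almost every $z=(x,y)\in E\times E$, the function $p$ equals a constant $q_z$ almost everywhere on the fiber over $z$, and $\bar\sigma(z)=m(q_z;x,y)$. Choose a finite $\tau$-net of such points for the relevant bounded region.

Run value iteration from $V_0=0$. In each two-action state, use the probability $q_z$ of a net point within $O(\tau)$ of the current action values. In $E$, each sweep is within $O(\tau)$ of a $\gamma L$-contraction. After $O(\log(1/\tau))$ sweeps, we therefore have $V_{j+1}-V_j=O(\tau)$ in $E$.

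Let $\pi$ be the policy used in the last sweep. Its evaluation operator is a $\gamma$-contraction, so $V^\pi-V_j=O(\tau)$ in $E$. In every two-action state, the pair of action values under $\pi$ is thus within $O(\tau)$ of a point where $p=q_z$. Rational rounding adds a further $O(\tau)$, and all constants are independent of the instance. For a sufficiently small constant $\tau$, the policy $\pi$ is an $\varepsilon$-solution. ∎
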